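\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{pf}{\par\textit{Proof: }}{\hfill$\blacksquare$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\Lag}{\mathfrak{L}}

\title{\LARGE\bf Practical Stability of Distributed Constrained Optimization
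over Networked Systems via a Direct Lyapunov Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Hoang and Ahn that
their two-time-scale algorithm for distributed optimization, with strictly
convex costs and affine constraints, is semi-globally practically
asymptotically stable. We add a small multiple of the Lagrangian to an
explicit energy of the full system and show that the sum decreases. No singular
perturbation theorem, invariance principle, or eigenvalue analysis is needed.
We illustrate the result on energy networks, where an example shows that
practical convergence cannot be replaced by exact asymptotic stability.
\end{abstract}

\section{Introduction}
Resource allocation and economic dispatch are instances of the distributed
constrained optimization problem (DCOP), in which agents minimize a sum of
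private costs under coupling constraints while talking only to their neighbors.
Hoang and Ahn \cite{HA} solve the DCOP by a continuous-time algorithm in which
fast consensus estimators \cite{FYL} feed slow saddle point dynamics
\cite{DE}, \cite{DSE}. Their main theorem states that the algorithm is
semi-globally practically asymptotically (SPA) stable. The approach is taken up
again in \cite{H20}, \cite{H21}.

The proof in \cite{HA} has three parts. A reduced model is treated by LaSalle's
invariance principle. A boundary-layer model is treated by an orthogonal
decomposition and a quoted result on Hurwitz matrices. The two models are then
joined by a non-local singular perturbation lemma quoted from \cite{TNM}; see
\cite{TMN} for the general theory. All the analysis of the coupled system lies
in that lemma, and we know of no proof that avoids such a result. Analyses of
related algorithms ask for more than the present problem offers. The framework
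of \cite{CMN} requires Lipschitz dynamics and a dissipation that dominates the
squared gradient of the Lyapunov function, while the costs in \cite{LZCH},
\cite{QL} are strongly convex with Lipschitz gradients.

In this work, we prove the theorem by working directly with the coupled system.
An explicit energy $E$ is nonincreasing up to an error of second order in the
small parameter. Wherever its dissipation vanishes, all the optimality
conditions hold except possibly stationarity, and there the algorithm is gradient
descent on the Lagrangian $\Lag$. Hence $E+\delta\Lag$ decreases, for small
$\delta>0$, on any compact set away from the optimum. This one inequality
replaces the three parts above. We take for granted only the
Karush-Kuhn-Tucker (KKT) conditions and the existence and continuation of
solutions of differential equations.

Several ingredients are borrowed. The slow part of $E$, and the cancellation in
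its derivative, are from \cite{HA}, which adapts \cite{DE}, \cite{DSE}. Adding
slow and fast Lyapunov functions is classical \cite{Kh}. The use of an auxiliary
function where the dissipation vanishes is Matrosov's idea \cite{Ma},
\cite{LPPT}, and domination between two level sets is a standard semi-global
technique \cite{TP}. For centralized saddle point dynamics, corrected Lyapunov
functions appear in \cite{QL}, \cite{Sa}, and the derivative of the Lagrangian is
exploited by Niederl\"ander \cite{Ni}, who traces it to Venets and to Fl{\aa}m
and Ben-Israel. Our contribution is the short proof obtained by using $\Lag$ as
the auxiliary function together with an explicit energy for the estimators.

Section II fixes notation and recalls the consensus estimator. Section III
states the problem and the assumptions. The algorithm and the proof are in
Section IV, and energy networks are discussed in Section V. Section VI
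concludes.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbf{1}_n$ for the all-ones
vector, $\bI$ for the identity matrix, and
$\bJ=\frac1n\mathbf{1}_n\mathbf{1}_n^\top$. A function is of class
$\mathcal{K}_\infty$ if it is an increasing bijection of $\R_{\ge0}$. A
continuous function $\beta(r,s)$ on $\R_{\ge0}^2$ is of class $\mathcal{KL}$ if
it vanishes at $r=0$, increases strictly in $r$, and decreases to $0$ as
$s\to\infty$.

Let $\mathcal{G}$ be an undirected connected graph on
$\mathcal{V}=\{1,\dots,n\}$. Its Laplacian $\bL$ is symmetric and positive
semidefinite, with kernel spanned by $\mathbf{1}_n$. The same holds for the
pseudoinverse $\bL^+$, and $\bL\bL^+=\bL^+\bL=\bI-\bJ$.

The dynamic average consensus estimator of \cite{FYL}, with a differentiable
input $\bu(t)\in\R^n$, is
\begin{equation}\label{eq:dac}
\dot{\bxi}=-(\bI+\bL)\bxi-\bL\bzeta+\bu,\qquad \dot{\bzeta}=\bL\bxi .
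\end{equation}
The mean of $\bzeta$ is constant and does not enter the right-hand side, so we
discard it, as does \cite{HA}. The remaining state is described by the errors
$\bp=\bxi-\bJ\bu$ and $\bq=(\bI-\bJ)\bzeta-\bL^+\bu$. We have
$\bq\perp\mathbf{1}_n$, and substitution in (\ref{eq:dac}) gives
\begin{equation}\label{eq:err}
\dot{\bp}=-(\bI+\bL)\bp-\bL\bq-\bJ\dot{\bu},\qquad
\dot{\bq}=\bL\bp-\bL^+\dot{\bu}.
\end{equation}

\section{Problem Formulation}
Agent $i\in\mathcal{V}$ holds a variable $x_i\in\R$ and a cost $f_i:\R\to\R$.
The DCOP is
\begin{subequations}\label{eq:prob}
\begin{align}
\text{minimize}\quad & f(\bx)=\textstyle\sum_{i}f_i(x_i),\\
\text{s.t.}\quad & h_e(\bx)=\textstyle\sum_{i}(a^h_{ie}x_i+b^h_{ie})=0,
  \quad 1\le e\le l,\\
& g_{ij}(x_i)=a^g_{ij}x_i+b^g_{ij}\le0,\quad i\in\mathcal{V},\ 1\le j\le m_i,
\end{align}
\end{subequations}
where either family of constraints may be empty. Its Lagrangian is
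\[
\Lag(\bx,\bmu,\blam)=f(\bx)+\sum_e\mu_eh_e(\bx)
 +\sum_{i,j}\lambda_{ij}g_{ij}(x_i),\qquad \lambda_{ij}\ge0 .
\]
For convex differentiable $f$, a point $(\bx^*,\bmu^*,\blam^*)$ is a saddle
point of $\Lag$ exactly when it satisfies the KKT conditions
\begin{subequations}\label{eq:kkt}
\begin{gather}
f_i'(x_i^*)+\sum_e a^h_{ie}\mu_e^*+\sum_j a^g_{ij}\lambda_{ij}^*=0,
 \label{eq:kkta}\\
h_e(\bx^*)=0,\quad g_{ij}(x_i^*)\le0,\quad \lambda_{ij}^*\ge0,\quad
\lambda_{ij}^*g_{ij}(x_i^*)=0, \label{eq:kktb}
\end{gather}
\end{subequations}
for all $i,j,e$, and in that case $\bx^*$ solves (\ref{eq:prob}) \cite{BV}.
Given a saddle point, let $\mathcal{T}^I=\{ij:\lambda_{ij}^*>0\}$. Let
$\boldsymbol{\Psi}$ be the matrix whose columns are the gradients in $\R^n$ of
all $h_e$ and of the $g_{ij}$ with $ij\in\mathcal{T}^I$. We adopt the four
assumptions of \cite{HA}.

\begin{assumption}\label{as:1}
Every $f_i$ is strictly convex and of class $C^1$.
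\end{assumption}
\begin{assumption}\label{as:2}
Some feasible point satisfies all the inequality constraints strictly.
\end{assumption}
\begin{assumption}\label{as:3}
$\Lag$ has a saddle point, and the columns of $\boldsymbol{\Psi}$ are linearly
independent at each saddle point.
\end{assumption}
\begin{assumption}\label{as:4}
The agents communicate over an undirected connected graph $\mathcal{G}$.
\end{assumption}

In \cite{HA}, the rank condition refers to a saddle point that is left
unspecified. \textit{Assumption~\ref{as:3}} spells out the quantifier, and
\textit{Remark~\ref{rem:nec}} shows that this is the reading under which the
theorem is true. Our proof does not use \textit{Assumption~\ref{as:2}}, and it
uses \textit{Assumption~\ref{as:3}} only to know that there is exactly one
saddle point.

\section{Main Results}
\subsection{Distributed Solution}
In the algorithm of \cite{HA}, agent $i$ keeps a copy $\mu_{ie}$ of each
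multiplier $\mu_e$. Let $\bmu_e=[\mu_{1e},\dots,\mu_{ne}]^\top$, with mean
$\overline{\mu}_e$. For each $e$, the network runs two estimators
(\ref{eq:dac}). The first has state $(\bxi_e^h,\bzeta_e^h)$ and input
$[a^h_{ie}x_i+b^h_{ie}]_{i\in\mathcal{V}}$. The second has state
$(\bxi_e^\mu,\bzeta_e^\mu)$ and input $\bmu_e$. They drive the slow dynamics
\begin{subequations}\label{eq:slow}
\begin{align}
\dot x_i&=-\epsilon k_i^x\Big(f_i'(x_i)+\sum_e a^h_{ie}\xi^\mu_{ie}
   +\sum_j a^g_{ij}\lambda_{ij}\Big),\label{eq:slowx}\\
\dot\mu_{ie}&=\epsilon k_{ie}^\mu\big(\xi^h_{ie}-(\bL\bmu_e)_i\big),\\
\dot\lambda_{ij}&=\epsilon k_{ij}^\lambda\lambda_{ij}\,g_{ij}(x_i),
   \label{eq:slowl}
\end{align}
\end{subequations}
where the gains $k_i^x,k_{ie}^\mu,k_{ij}^\lambda$ are fixed positive numbers and
$\epsilon>0$ is small. In terms of the errors of Section II,
\begin{equation}\label{eq:xi}
\xi^h_{ie}=\tfrac1n h_e(\bx)+p^h_{ie},\qquad
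\xi^\mu_{ie}=\overline{\mu}_e+p^\mu_{ie}.
\end{equation}
Let $\by$ collect the $2l$ error pairs $(\bp,\bq)$. The state of the algorithm
is $\bz=(\bx,\bmu_1,\dots,\bmu_l,\blam,\by)$.

\begin{remark}\label{rem:basic}
The vector field is continuous, so solutions exist, and a bounded maximal
solution is defined for all $t\ge0$. Below, ``solution'' means any maximal
solution. By (\ref{eq:slowl}), $\lambda_{ij}(t)$ is $\lambda_{ij}(0)$ times an
exponential, so it keeps its sign. By (\ref{eq:slow}) and (\ref{eq:xi}), the
derivative of every slow variable, and hence of every estimator input, is
$\epsilon$ times a continuous function of $\bz$ that does not depend on
$\epsilon$.
\end{remark}

\subsection{Convergence Analysis}
\textit{Assumptions~\ref{as:1}--\ref{as:4}} are in force throughout.

\begin{lemma}\label{lem:uniq}
The saddle point $(\bx^*,\bmu^*,\blam^*)$ is unique.
\end{lemma}
\begin{pf}
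Two saddle points have the same $\bx^*$, by strict convexity. Their midpoint
then satisfies (\ref{eq:kkt}), and its set $\mathcal{T}^I$ contains the sets of
both. Subtracting the two copies of (\ref{eq:kkta}) gives a linear relation among
the columns of the midpoint's $\boldsymbol{\Psi}$. Its coefficients are the
differences of the multipliers, which therefore vanish.
\end{pf}

Let $\bz^*$ be the state with $\bx=\bx^*$, $\mu_{ie}=\mu_e^*$, $\blam=\blam^*$
and $\by=\mathbf{0}$. Hats denote deviations from $\bz^*$. Let $\mathcal{D}$ be
the set of states with all $\lambda_{ij}\ge0$ and with $\lambda_{ij}>0$ for
$ij\in\mathcal{T}^I$. It is invariant, and it contains every state with positive
$\blam$. On $\mathcal{D}$ we define the energy $E=V+Q$ by
\begin{align*}
V&=\sum_i\frac{\hat x_i^2}{2k_i^x}+\sum_{i,e}\frac{\hat\mu_{ie}^2}{2k_{ie}^\mu}
 +\sum_{i,j}\frac1{k_{ij}^\lambda}
 \Big(\hat\lambda_{ij}-\lambda_{ij}^*\ln\frac{\lambda_{ij}}{\lambda_{ij}^*}\Big),\\
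Q&=\frac12\sum_{(\bp,\bq)}\Big(\|\bp+\bq\|^2+\bq^\top(\bI+\bL^+)\bq\Big),
\end{align*}
where the logarithmic term is omitted if $\lambda_{ij}^*=0$. The function
$s-1-\ln s$ is positive for $s\ne1$ and tends to infinity as $s\to0$ or
$s\to\infty$. Hence $E$ is positive except at $\bz^*$, where it vanishes, and
its sublevel sets are compact subsets of $\mathcal{D}$. We abbreviate
$E(\bz(t))$ to $E(t)$.

\begin{definition}\label{def:spa}
The algorithm is SPA stable if there is $\beta\in\mathcal{KL}$ with the
following property. For all $\Delta,\nu>0$ there is $\epsilon^*>0$ such that,
for $0<\epsilon<\epsilon^*$, every solution starting in $\mathcal{D}$ with
$E(0)\le\Delta$ exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:spa}
E(t)\le\beta\big(E(0),\epsilon t\big)+\nu .
\end{equation}
\end{definition}

This is the notion of \cite{TNM} on the state space $\mathcal{D}$, with $E$
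measuring the distance to $\bz^*$. We convert it to the Euclidean norm after the
theorem.

Define the dissipation $W=D+R$ by
\begin{align*}
D&=\sum_i\hat x_i\big(f_i'(x_i)-f_i'(x_i^*)\big)+\sum_e\bmu_e^\top\bL\bmu_e
  +\sum_{i,j}\lambda_{ij}\big(-g_{ij}(x_i^*)\big),\\
R&=\sum_{(\bp,\bq)}\big(\|\bp\|^2+\bq^\top\bL\bq\big).
\end{align*}
Every summand is nonnegative on $\mathcal{D}$. Finally, let
$\Lambda(\bz)=\Lag(\bx,\overline{\bmu},\blam)$, where
$\overline{\bmu}=[\overline{\mu}_1,\dots,\overline{\mu}_l]^\top$. By
\textit{Remark~\ref{rem:basic}},
\[
\dot\Lambda=-\epsilon G(\bz)
\]
for a continuous function $G$ that does not depend on $\epsilon$.

\begin{lemma}\label{lem:key}
(a) For every compact $\Sigma\subset\mathcal{D}$ there is $C>0$ such that
$\dot E\le-\epsilon W+C\epsilon^2$ whenever $\bz\in\Sigma$ and
$0<\epsilon\le\frac12$.
(b) If $\bz\in\mathcal{D}\setminus\{\bz^*\}$ and $W(\bz)=0$, then $G(\bz)>0$.
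\end{lemma}
\begin{pf}
(a) Insert (\ref{eq:xi}) in (\ref{eq:slow}), and subtract (\ref{eq:kkta}) inside
the bracket of (\ref{eq:slowx}). This gives
\begin{align*}
\dot V/\epsilon={}&-\sum_i\hat x_i\Big(f_i'(x_i)-f_i'(x_i^*)
 +\sum_e a^h_{ie}(\overline{\mu}_e-\mu_e^*+p^\mu_{ie})
 +\sum_j a^g_{ij}\hat\lambda_{ij}\Big)\\
&+\sum_e\Big((\overline{\mu}_e-\mu_e^*)h_e(\bx)+\sum_i\hat\mu_{ie}p^h_{ie}
 -\bmu_e^\top\bL\bmu_e\Big)+\sum_{i,j}\hat\lambda_{ij}g_{ij}(x_i).
\end{align*}
By (\ref{eq:kktb}), we have $h_e(\bx)=\sum_i a^h_{ie}\hat x_i$ and
$\hat\lambda_{ij}g_{ij}(x_i)=a^g_{ij}\hat\lambda_{ij}\hat x_i
+\lambda_{ij}g_{ij}(x_i^*)$. Therefore
\[
\dot V=-\epsilon D
 +\epsilon\sum_{i,e}\big(\hat\mu_{ie}p^h_{ie}-a^h_{ie}\hat x_ip^\mu_{ie}\big).
\]
By (\ref{eq:err}), apart from the terms containing $\dot{\bu}$, each pair
$(\bp,\bq)$ contributes to $\dot Q$ the amount
\[
-(\bp+\bq)^\top(\bp+\bL\bq)+\bq^\top(\bL+\bI-\bJ)\bp
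 =-\|\bp\|^2-\bq^\top\bL\bq,
\]
where we used $\bq^\top\bJ=\mathbf{0}$. The terms containing $\dot{\bu}$ are
bilinear in $\by$ and $\dot{\bu}$, and $\dot{\bu}/\epsilon$ is bounded on
$\Sigma$ by \textit{Remark~\ref{rem:basic}}. Since $\bq\perp\mathbf{1}_n$, the
form $R$ is positive definite in $\by$. So there is $C_0>0$, independent of
$\epsilon$, such that on $\Sigma$
\[
\dot E\le-\epsilon D-R+\epsilon C_0\sqrt R
 \le-\epsilon D-\tfrac12R+\tfrac12C_0^2\epsilon^2 .
\]
This proves (a), because $\epsilon\le\frac12$.

(b) If $W(\bz)=0$, then $\by=\mathbf{0}$, $\bx=\bx^*$ by strict convexity,
$\mu_{ie}=\overline{\mu}_e$, and $\lambda_{ij}g_{ij}(x_i^*)=0$. Thus
$(\bx,\overline{\bmu},\blam)$ satisfies (\ref{eq:kktb}). At this point
$\partial\Lag/\partial\mu_e=h_e(\bx^*)=0$, $\dot{\blam}=\mathbf{0}$, and
$\dot x_i=-\epsilon k_i^x\,\partial\Lag/\partial x_i$. The chain rule gives
\[
G(\bz)=\sum_ik_i^x
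 \Big(\frac{\partial\Lag}{\partial x_i}(\bx,\overline{\bmu},\blam)\Big)^2 .
\]
If this vanishes, then (\ref{eq:kkta}) holds too, and $\bz=\bz^*$ by
\textit{Lemma~\ref{lem:uniq}}.
\end{pf}

\begin{lemma}\label{lem:desc}
For every integer $N\ge1$ there are $\epsilon_N,T_N>0$ such that, for
$0<\epsilon<\epsilon_N$, every solution starting in $\mathcal{D}$ with
$E(0)\le N$ exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:two}
E(t)\le E(0)+\tfrac1N\ \text{ for } t\ge0,\qquad
E(t)\le\tfrac1N\ \text{ for }\epsilon t\ge T_N .
\end{equation}
\end{lemma}
\begin{pf}
Let $\eta=\frac1{2N}$ and $\Sigma=\{\bz\in\mathcal{D}:\eta\le E\le N+1\}$. By
\textit{Lemma~\ref{lem:key}}(b), $W$ has a positive lower bound on the compact
set $\Sigma\cap\{G\le0\}$. On the rest of $\Sigma$ we have $W\ge0$ and $G>0$.
Hence $W+\delta G>0$ on $\Sigma$ for all small $\delta>0$, and by compactness we
can fix $\delta,c>0$ with
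\[
W+\delta G\ge2c\quad\text{and}\quad\delta|\Lambda|\le\eta/2
\qquad\text{on }\Sigma .
\]
Take $C$ from \textit{Lemma~\ref{lem:key}}(a) and let
$\epsilon<\epsilon_N=\min\{\frac12,c/C\}$. Then, on $\Sigma$,
\[
\frac{d}{dt}(E+\delta\Lambda)\le-\epsilon(W+\delta G)+C\epsilon^2\le-c\epsilon .
\]
So $E(t)\le E(s)+\eta-c\epsilon(t-s)$ whenever the solution stays in $\Sigma$
during $[s,t]$.

Suppose that $E\le N+1$ on $[0,t]$. If $E(t)>\eta$, apply the last inequality
with $s$ the last time in $[0,t]$ at which $E=\eta$, or with $s=0$ if there is no
such time. We obtain
\begin{equation}\label{eq:max}
E(t)\le\max\{2\eta,\ E(0)+\eta-c\epsilon t\},
\end{equation}
which also holds if $E(t)\le\eta$. The right-hand side is less than $N+1$, so
$E$ never reaches $N+1$. Thus the solution is bounded, and (\ref{eq:max}) holds
for all $t\ge0$. This gives (\ref{eq:two}) with $T_N=N/c$.
\end{pf}

It remains to combine the bounds (\ref{eq:two}) into one function $\beta$.

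\begin{theorem}[Hoang and Ahn \cite{HA}]\label{thm:main}
Under \textit{Assumptions~\ref{as:1}--\ref{as:4}}, the algorithm formed by
(\ref{eq:slow}) and its $2l$ estimators is SPA stable. In particular, this covers
every positive initialization of $\blam$.
\end{theorem}
\begin{pf}
Enlarge the $T_N$ so that they increase strictly to infinity. Let
$\sigma\in\mathcal{K}_\infty$ be piecewise linear with $\sigma(T_N)=N$, and
define $\beta\in\mathcal{KL}$ by
\[
\beta(r,s)=(1+r)\sqrt{\frac{r}{1+\sigma(s)}} .
\]
Given $\Delta$ and $\nu$, take an integer $M\ge\max\{\Delta,1/\nu\}$ and
$\epsilon^*=\min_{N\le M}\epsilon_N$. Let $\epsilon<\epsilon^*$ and
$r=E(0)\le\Delta$. By \textit{Lemma~\ref{lem:desc}} with index $M$, the solution
exists for all $t\ge0$, and $d=E(t)-1/M$ is at most $r$. It suffices to show that
$d\le\beta(r,\epsilon t)$, so assume $d>0$.

Let $N$ be the least positive integer with $N\ge r$ and $1/N<E(t)$. Since $M$ has
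both properties, $N\le M$, and minimality gives $N\le1+r+1/d$. The second bound
in (\ref{eq:two}) forces $\epsilon t<T_N$, that is, $\sigma(\epsilon t)<N$. Hence
\[
d^2\big(1+\sigma(\epsilon t)\big)\le d^2(2+r)+d\le r(1+r)^2,
\]
which is the required inequality.
\end{pf}

In words, all solutions from a given compact subset of $\mathcal{D}$ enter a
given neighborhood of $\bz^*$ within a time of order $1/\epsilon$ and stay there,
once $\epsilon$ is small. To state this in the Euclidean norm, use the
inequalities $(\sqrt s-1)^2\le s-1-\ln s\le(s-1)^2/s$, both of which follow from
$\ln u\le u-1$. The first gives $\|\hat{\bz}\|\le C_1(E+\sqrt E)$ on
$\mathcal{D}$, for a constant $C_1$, and this bound is subadditive in $E$. For
any $\theta>0$, the second gives
$E\le C_\theta(\|\hat{\bz}\|+\|\hat{\bz}\|^2)$ wherever
$\lambda_{ij}\ge\theta$ for all $ij\in\mathcal{T}^I$. So (\ref{eq:spa}) yields
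$\beta_\theta\in\mathcal{KL}$ such that, for all $\Delta,\nu>0$ and all
sufficiently small $\epsilon$,
\begin{equation}\label{eq:norm}
\|\hat{\bz}(t)\|\le\beta_\theta\big(\|\hat{\bz}(0)\|,\epsilon t\big)+\nu,
\qquad t\ge0,
\end{equation}
whenever $\bz(0)\in\mathcal{D}$, $\|\hat{\bz}(0)\|\le\Delta$, and
$\lambda_{ij}(0)\ge\theta$ for $ij\in\mathcal{T}^I$.

\begin{remark}\label{rem:nec}
Two points left implicit in \cite{HA} are forced by the following example. Take
one agent, unit gains, $f(x)=\frac12(x-1)^2$ and the single constraint $x\le0$,
so that $(x^*,\lambda^*)=(0,1)$. The point $(1,0)$ is also an equilibrium, and
the solution from $(1,\lambda_0)$ stays near it arbitrarily long as
$\lambda_0\downarrow0$. Thus (\ref{eq:norm}) cannot be uniform in $\theta$, which
is why \textit{Definition~\ref{def:spa}} uses $E$. Now list the constraint twice.
The rank condition holds at the saddle point $(0,1,0)$, but
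$(0,\frac12,\frac12)$ is another equilibrium with positive multipliers. Thus the
theorem would fail if the rank condition were imposed at only one saddle point.
\end{remark}

\section{Application to Energy Networks}
Let $x_i$ be the output of generator $i$ and $x_i^d$ the demand at its bus.

\subsection{Case 1: Quadratic Costs}
The simulations in \cite{HA} use strictly convex quadratic costs in two settings.
A feasible problem of this kind has a minimizer, and hence a saddle point, since
the constraints are affine. In the first setting, disjoint clusters each balance
their own demand. The columns of $\boldsymbol{\Psi}$ are the indicator vectors of
the clusters, so \textit{Theorem~\ref{thm:main}} applies. In the second setting,
there is one balance constraint $\sum_i(x_i-x_i^d)=0$, and there are limits
$x_i^m\le x_i\le x_i^M$ with $x_i^m<x_i^M$. The columns of $\boldsymbol{\Psi}$
are $\mathbf{1}_n$ and at most one signed coordinate vector for each generator at
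a limit. The theorem therefore applies whenever some generator is strictly within
its limits at the optimum.

\subsection{Case 2: Quartic Costs}
The offset $\nu$ cannot be removed from (\ref{eq:spa}). Take
$f_i(x_i)=(x_i-x_i^d)^4$, the single constraint $\sum_i(x_i-x_i^d)=0$, and unit
gains. All four assumptions hold. The subspace on which all agents have the same
deviations from equilibrium is invariant, and the linearization on it is
\[
\dot{\hat x}=-\epsilon\xi^\mu,\qquad \dot\xi^\mu=-\xi^\mu+\mu,\qquad
\dot\mu=\epsilon\xi^h,\qquad \dot\xi^h=-\xi^h+\hat x .
\]
Its characteristic polynomial $s^2(s+1)^2+\epsilon^2$ has the root
$-\frac12+\sqrt{\frac14+\mathrm{i}\epsilon}$, whose real part is positive. So
$\bz^*$ is unstable for every $\epsilon>0$.

\section{Conclusion and Future Work}
We have proved the SPA stability of the algorithm of \cite{HA} from a single
differential inequality for $E+\delta\Lambda$. The reduced and boundary-layer
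models are not needed, nor is any regularity of the costs beyond $C^1$. The
threshold $\epsilon^*$ comes from a compactness argument. A natural next step is
to bound it in terms of the moduli of convexity of the costs and the
connectivity of the graph, so that the agents can choose $\epsilon$ themselves.

\end{document}
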